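# A short proof of the Chidume–Idu theorem on approximation of zeros of bounded maximal monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a smooth and uniformly convex real Banach space with duality map $J$ and modulus of convexity $\delta_E$. Let $T:E\to 2^{E^*}$ be a bounded map with a $J$-fixed point, such that $J-T$ is maximal monotone. We give a short proof that the iteration of Chidume and Idu converges strongly to a $J$-fixed point of $T$. We assume that its parameters satisfy $\theta_n\downarrow0$ and $\sum\lambda_n\theta_n=\infty$, and that $\delta_E^{-1}(M_0\lambda_n)/\theta_n$ is at most $\bar\gamma$ and tends to $0$, where $M_0,\bar\gamma$ are explicit constants depending on the data. These assumptions follow from the hypotheses printed by Chidume and Idu together with three conditions that their proof uses tacitly. Examples show that their statement is false if any one of the three is omitted. Our proof applies a single inequality twice to a running average of the iterates. It needs neither resolvents, nor Reich's theorem on their convergence, nor the assumption that $\theta_n$ varies slowly.

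**MSC:** 47H05; 47J25; 46N10

**Keywords:** $J$-fixed points; monotone mapping; iterative regularization; weighted averages; strong convergence

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. A map $A:E\to2^{E^*}$ is *monotone* if
$$\langle x-z,\mu-w\rangle\ge0\quad\text{whenever }\mu\in Ax,\ w\in Az. \tag{1.1}$$
It is *maximal monotone* if, moreover, no pair can be added to its graph without violating (1.1) (see Minty [1]). It is *bounded* if it carries bounded sets to bounded sets. The inclusion $0\in Ax$ covers, among other problems, the minimization of a convex function, for which $A$ is the subdifferential.

In Hilbert space, Bruck [2] approximated solutions of this inclusion by an explicit, strongly convergent iteration. Chidume and Idu [3] extended the iteration to maps from a Banach space into its dual.

### 1.1 The theorem of Chidume and Idu

Let $E$ be smooth, with normalized duality map $J$. A point $v$ is a *$J$-fixed point* of $T:E\to2^{E^*}$ if $Jv\in Tv$ (see Zegeye [4]). The set $F_E^J(T)$ of such points is the zero set of $J-T$. The map $T$ is *$J$-pseudocontractive* when $J-T$ is monotone. The iteration is
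$$x_{n+1}=J^{-1}\big[(1-\lambda_n)Jx_n+\lambda_n\eta_n-\lambda_n\theta_n(Jx_n-Ju)\big],\quad \eta_n\in Tx_n,\ n\ge1, \tag{1.2}$$
where $x_1,u\in E$ and $\lambda_n,\theta_n\in(0,1)$. The following conditions, with positive constants $M_0^*,\gamma_0,K$, are listed in [3]:

(i) $\sum\lambda_n\theta_n=\infty$;

(ii) $\lambda_nM_0^*\le\gamma_0\theta_n$ and $\delta_E^{-1}(\lambda_nM_0^*)\le\gamma_0\theta_n$;

(iii) $\delta_X^{-1}\big(K\frac{\theta_{n-1}-\theta_n}{\theta_n}\big)/(\lambda_n\theta_n)\to0$ for $X=E$ and for $X=E^*$;

(iv) $\frac K2\,\frac{\theta_{n-1}-\theta_n}{\theta_n}\in(0,1)$.

The proof in [3] uses three more:

(a) $\theta_n\to0$. This is a hypothesis of Lemma 2.6 of [3], which the proof invokes.

(b) $M_0^*$ and $\gamma_0$ are the constants constructed from the data in the proof of Theorem 3.4 of [3].

(c) $\delta_E^{-1}(\lambda_nM_0^*)/\theta_n\to0$. A multiple of this quotient is a term of the sequence $b_n$ that must tend to $0$ in the last step. The condition is verified for the sample parameters in Example 3 of [3].

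We show in Section 5 that omitting any one of (a)–(c) makes the statement false. We therefore include them.

**Theorem 1.1** (Chidume and Idu [3, Theorem 3.5]) *Let $E$ be uniformly convex and uniformly smooth. Let $T:E\to2^{E^*}$ be bounded and $J$-pseudocontractive, with $J-T$ maximal monotone and $F_E^J(T)\ne\emptyset$. Under (i)–(iv) and (a)–(c), the sequence (1.2) converges strongly to a point of $F_E^J(T)$.*

### 1.2 Earlier methods of proof

Put $A=J-T$. The proof in [3] compares $x_n$ with the moving point $y_n=(J+\theta_n^{-1}A)^{-1}Ju$. A surjectivity theorem is needed to define $y_n$, and a theorem of Reich [5] (see also Kido [6]) to show that $y_n$ converges. The increments of $y_n$ and $Jy_n$ must then be estimated and carried through the computation, which is the reason for (iii).

The later treatments known to us follow the same path $y_n$. Aibinu and Mewomo [7] do so in a theorem for strongly monotone maps. Bello *et al.* [8] combine it with Bruck's block argument in $L_p$, $1<p\le2$. For the continuous-time analog in Hilbert space, however, Cominetti, Peypouquet and Sorin [9] showed that bounded variation of the regularizing parameter can replace slow variation.

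A different classical technique shows that weak cluster points of *averages* of the iterates are zeros, by testing them against the graph of $A$ (Bruck [10], Passty [11]). The use of it closest to ours is by Kaushik and Yousefian [12]. For a regularized iteration on a bounded set in $\mathbb R^d$, they derive from one inequality both a feasibility bound and an optimality bound for an average. For their convergence theorem on unbounded sets they return to the regularization path.

Our aim is to prove Theorem 1.1 by averaging alone. We average with the weight $\lambda_n\theta_n$, which is also the contraction rate in the basic inequality for (1.2). The average and the iterate then fit into the same scalar recursion, and weak information about the former gives strong convergence of the latter. We have not seen this step elsewhere. The path $y_n$ is never introduced, and condition (iii) and the uniformity of smoothness are not used.

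## 2 Preliminaries

From now on, $E$ is a smooth and uniformly convex real Banach space, of dimension at least $2$ as in [3]. Then $E$ is reflexive, and $J:E\to E^*$ is a bijection with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The modulus of convexity is
$$\delta_E(\epsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\Big\},\quad 0\le\epsilon\le2.$$
The infimum is unchanged if the three constraints are replaced by equalities, and $\delta_E(\epsilon)/\epsilon$ is nondecreasing [13, Section 1.e]. In particular, $\delta_E$ is strictly increasing.

Alber's functional [14] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{2.1}$$
It is convex and weakly lower semicontinuous in $x$. Expanding both sides gives the three-point identity (cf. Chen and Teboulle [15])
$$2\langle x-z,Jy-Jx\rangle=\phi(z,y)-\phi(z,x)-\phi(x,y). \tag{2.2}$$
The case $z=y$ yields
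$$\phi(x,y)\le2\|x-y\|\,\|Jx-Jy\|. \tag{2.3}$$

The next three lemmas are versions of standard facts (see [16], [17] and [18], respectively). We include their proofs.

**Lemma 2.1** *If $R\ge2$ and $\|x\|,\|y\|\le R$, then $\delta_E(\|x-y\|/R)\le\|Jx-Jy\|$.*

*Proof* We may assume that $\rho:=\|x\|\ge\|y\|$ and $\rho>0$. Since $\|x\|-\|y\|\le\|Jx-Jy\|$,
$$2\rho^2\delta_E(\|x-y\|/\rho)\le2\rho^2-\langle x+y,Jx\rangle=\|x\|^2-\|y\|^2+\langle y,Jy-Jx\rangle\le3\rho\|Jx-Jy\|.$$
Hence $R\,\delta_E(\|x-y\|/R)\le\rho\,\delta_E(\|x-y\|/\rho)\le\frac32\|Jx-Jy\|$. □

**Lemma 2.2** *If $\phi(p,x_n)\to0$, then $x_n\to p$.*

*Proof* By (2.1), $\|x_n\|\to\|p\|$ and $\langle p,Jx_n\rangle\to\|p\|^2$. This settles the case $p=0$. Otherwise $\|x_n+p\|\ge\langle x_n+p,Jx_n\rangle/\|x_n\|\to2\|p\|$, and uniform convexity gives $x_n\to p$. □

**Lemma 2.3** *Let $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. If real numbers $a_n,b_n$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$ and $b_n\to b$, then $\limsup a_n\le b$.*

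*Proof* Let $c>b$. From some index $N$ on, $a_{n+1}-c\le(1-\alpha_n)(a_n-c)$. Hence $a_{n+1}-c\le(a_N-c)\prod_{k=N}^n(1-\alpha_k)\to0$. □

## 3 Main results

Write $A=J-T$, $\mu_n=Jx_n-\eta_n\in Ax_n$, and
$$\alpha_n=\lambda_n\theta_n,\qquad e_n=\phi(x_n,x_{n+1})/\alpha_n.$$
Then (1.2) reads
$$Jx_{n+1}-Jx_n=-\lambda_n\mu_n+\alpha_n(Ju-Jx_n). \tag{3.1}$$

**Lemma 3.1** *If $A$ is monotone and $w\in Az$, then*
$$\phi(z,x_{n+1})+\alpha_n\phi(x_n,u)+2\lambda_n\langle x_n-z,w\rangle\le(1-\alpha_n)\phi(z,x_n)+\alpha_n\big(\phi(z,u)+e_n\big). \tag{3.2}$$

*Proof* Pair (3.1) with $2(x_n-z)$ and use (2.2) on each side:
$$\phi(z,x_{n+1})-\phi(z,x_n)-\alpha_ne_n=-2\lambda_n\langle x_n-z,\mu_n\rangle+\alpha_n\big[\phi(z,u)-\phi(z,x_n)-\phi(x_n,u)\big].$$
By monotonicity, $\langle x_n-z,\mu_n\rangle\ge\langle x_n-z,w\rangle$. □

Suppose that $T$, and hence $A$, is bounded. Fix $x^*\in F_E^J(T)$ and $r>0$ with $\phi(x^*,u),\phi(x^*,x_1)\le r/2$. As in [3], let
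$$B=\{x:\phi(x^*,x)\le r\},\qquad M_0=1+\sup\{\|\mu+\theta(Jx-Ju)\|:x\in B,\ \mu\in Ax,\ 0<\theta<1\}.$$
The set $B$ is bounded by (2.1), so $M_0$ is finite. Put
$$R=2\max\Big\{1,\sup_{x\in B}\|x\|\Big\},\qquad \bar\gamma=\min\Big\{1,\frac r{4M_0R}\Big\}.$$
We use the following conditions:

(C1) $M_0\lambda_n\le\delta_E(\gamma_n\theta_n)$ for some numbers $\gamma_n\in(0,\bar\gamma]$;

(C2) these numbers satisfy $\gamma_n\to0$;

(C3) $\{\theta_n\}$ is nonincreasing, $\theta_n\to0$, and $\sum\lambda_n\theta_n=\infty$.

**Theorem 3.2** *Let $E$ be smooth and uniformly convex, and let $T:E\to2^{E^*}$ be bounded and $J$-pseudocontractive with $F_E^J(T)\neq\emptyset$. Under (C1), the sequence (1.2) stays in $B$, and*
$$e_n\le2M_0\|x_{n+1}-x_n\|/\theta_n\le2M_0R\gamma_n. \tag{3.3}$$

*Proof* We have $x_1\in B$. If $x_n\in B$, then
$$\|Jx_{n+1}-Jx_n\|\le M_0\lambda_n\le\delta_E(\gamma_n\theta_n)\le1, \tag{3.4}$$
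so $\|x_{n+1}\|\le\|x_n\|+1\le R$. Lemma 2.1 gives $\|x_{n+1}-x_n\|\le R\gamma_n\theta_n$, and (2.3) gives (3.3). In particular, $e_n\le r/2$. Now (3.2) with $(z,w)=(x^*,0)$ yields $\phi(x^*,x_{n+1})\le(1-\alpha_n)r+\alpha_nr=r$. □

**Theorem 3.3** *Let $E$ be smooth and uniformly convex. Let $T:E\to2^{E^*}$ be bounded, with $J-T$ maximal monotone and $F_E^J(T)\ne\emptyset$. Under (C1)–(C3), the sequence (1.2) converges strongly to a point $p\in F_E^J(T)$, and $p$ minimizes $\phi(\cdot,u)$ over $F_E^J(T)$.*

*Proof* By Theorem 3.2 and (C2), $\{x_n\}$ is bounded and $e_n\to0$. Define the averages
$$v_1=x_1,\qquad v_{n+1}=(1-\alpha_n)v_n+\alpha_nx_n.$$
They are bounded. Choose a subsequence along which $\phi(v_n,u)$ tends to its lower limit and $v_n$ converges weakly, say to $p$. Then
$$\phi(p,u)\le\liminf\phi(v_n,u). \tag{3.5}$$

*Step 1: $0\in Ap$.* Let $w\in Az$ and put
$$a_n=\theta_n\phi(z,x_n)+2\langle v_n-z,w\rangle.$$
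In (3.2), discard $\alpha_n\phi(x_n,u)\ge0$, multiply by $\theta_n$, and add $2(1-\alpha_n)\langle v_n-z,w\rangle$ to both sides. Since $\theta_{n+1}\le\theta_n$, this gives
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\theta_n\big(\phi(z,u)+e_n\big).$$
By Lemma 2.3, $2\langle p-z,w\rangle\le\limsup a_n\le0$. Thus $\langle p-z,0-w\rangle\ge0$ for every pair $(z,w)$ in the graph of $A$. By maximality, $0\in Ap$.

*Step 2: $x_n\to p$.* Let $0\in Az$ and put
$$c_n=\phi(z,x_n)+\phi(v_n,u).$$
By convexity, $\phi(v_{n+1},u)\le(1-\alpha_n)\phi(v_n,u)+\alpha_n\phi(x_n,u)$. Adding this to (3.2) with $w=0$ gives
$$c_{n+1}\le(1-\alpha_n)c_n+\alpha_n\big(\phi(z,u)+e_n\big).$$
By Lemma 2.3, $\limsup c_n\le\phi(z,u)$. Together with (3.5), this yields
$$0\le\limsup\phi(z,x_n)\le\phi(z,u)-\phi(p,u).$$
So $p$ minimizes $\phi(\cdot,u)$ over the zeros of $A$. By Step 1 we may take $z=p$. Then $\phi(p,x_n)\to0$, and $x_n\to p$ by Lemma 2.2. □

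*Proof of Theorem 1.1* Only the constants need to be compared. The number $r$ chosen in [3] is admissible above, and it gives the same $B$ and $M_0$. The constant $c_2$ of [3] equals $2\max\{1,R'\}$ for a radius $R'$ bounding $B$, so $c_2\ge R$. Hence the constant $\gamma_0$ in (b) satisfies
$$\gamma_0\le\min\{1,r/(16c_2M_0)\}\le\bar\gamma.$$
The constant $M_0^*$ furnished by inequality (3.3) of [3] is $2LM_2M_0$, in the notation used there, with $L,M_2\ge1$. So $M_0^*\ge M_0$.

Put $\gamma_n=\delta_E^{-1}(\lambda_nM_0^*)/\theta_n$. Then (ii) gives (C1), and (c) is (C2). By (iv), $\{\theta_n\}$ decreases, so (i) and (a) give (C3). Theorem 3.3 applies. □

This completes the proof of the main theorem. The rest of the paper is supplementary.

**Example 1** Suppose that $\delta_E(\epsilon)\ge c\epsilon^q$ with $c>0$. Take
$$\lambda_n=\kappa(n+1)^{-a},\quad\theta_n=(n+1)^{-b},\qquad 0<qb<a,\quad a+b\le1,\quad 0<\kappa\le\min\{1,c\bar\gamma^q/M_0\}.$$
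Then (C1)–(C3) hold with $\gamma_n=\bar\gamma(n+1)^{b-a/q}$. The corresponding parameters in [3] are restricted to $a+b<1/q$.

In the classical spaces, condition (c) can be dispensed with.

**Corollary 3.4** *Suppose that $\delta_E(2\epsilon)\le C\delta_E(\epsilon)$ for some $C$ and all $\epsilon\in(0,1]$, as is the case in Hilbert spaces and in $L_p$ and $\ell_p$, $1<p<\infty$. Then Theorem 3.3 holds without (C2), and Theorem 1.1 holds without (c).*

*Proof* Condition (C2) served only to show that $e_n\to0$. By (3.3), it suffices to prove that $d_n:=\|x_{n+1}-x_n\|=o(\theta_n)$. We already know that $d_n\le R\theta_n\to0$.

Here, and only here, we use the following inequality [16, p. 45]: there are $c,c'>0$, depending on $R$, such that $c\,\delta_E(\|x-y\|/c')\le\langle x-y,Jx-Jy\rangle$ for $\|x\|,\|y\|\le R$. With (3.4) it gives, for each fixed $k$,
$$c\,\delta_E(d_n/c')\le d_n\delta_E(\theta_n)\le d_nC^k\delta_E(2^{-k}\theta_n).$$
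Hence $d_n\le c'2^{-k}\theta_n$ for all large $n$. □

## 4 Application to zeros of maximal monotone maps and to convex optimization

**Corollary 4.1** *Let $E$ be smooth and uniformly convex, and let $A:E\to2^{E^*}$ be bounded and maximal monotone with $A^{-1}0\ne\emptyset$. Under (C1)–(C3), the sequence*
$$x_{n+1}=J^{-1}\big[Jx_n-\lambda_n\mu_n-\lambda_n\theta_n(Jx_n-Ju)\big],\quad\mu_n\in Ax_n, \tag{4.1}$$
*converges strongly to a zero of $A$.*

*Proof* Apply Theorem 3.3 to $T=J-A$. □

**Corollary 4.2** *Let $E$ be smooth and uniformly convex. Let $f:E\to\mathbb R$ be convex and bounded on bounded sets, and suppose that it has a minimizer. Under (C1)–(C3) for $A=\partial f$, the sequence (4.1) converges strongly to a minimizer of $f$.*

*Proof* The function $f$ is Lipschitz on bounded sets, so $\partial f$ is bounded. The subdifferential of a continuous convex function is maximal monotone (Rockafellar [19]), and its zeros are the minimizers. □

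## 5 Complement to the theorem of Chidume and Idu

We now show that none of (a)–(c) can be removed from Theorem 1.1. In each example we specify a bounded maximal monotone map $A$, take $T=J-A$, and write the iteration in the form (4.1). In Examples 2 and 3, $E$ is the Euclidean plane, where $\delta_E^{-1}(t)\le\sqrt{8t}$.

**Example 2** (Condition (a)) Let $A=I$, $u\ne0$, $\lambda_n=\kappa/n$ and $\theta_n=\frac12+\kappa2^{-n}$. For small $\kappa>0$, conditions (i)–(iv), (b) and (c) hold. If $x_n$ converged to the only zero $0$, then $\langle x_{n+1}-x_n,u\rangle/\lambda_n\to\|u\|^2/2$. This is impossible because $\sum\lambda_n=\infty$.

**Example 3** (Condition (b)) Let $Ax=\|x\|^2x$, $u=0$, $\lambda_n=(n+N)^{-1/3}$ and $\theta_n=(n+N)^{-1/12}$. For large $N$, conditions (i)–(iv), (a) and (c) hold with $M_0^*=\gamma_0=1$. If $\lambda_n\|x_n\|^2\ge3$, then $\|x_{n+1}\|\ge2\|x_n\|$, and so $\lambda_{n+1}\|x_{n+1}\|^2\ge3$. Thus $\{x_n\}$ is unbounded when $\|x_1\|$ is large.

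**Example 4** (Condition (c)) We construct a uniformly convex and uniformly smooth plane $E$, a map $A$ and points $u,x_1$ with the following property. For *any* positive $M_0^*,\gamma_0,K$, there are parameters satisfying (i)–(iv) and (a) for which a sequence (4.1) diverges.

*The space.* Let $\psi(t)=e^{4-1/|t|}$, with $\psi(0)=0$, and let $Q(s,t)=s^2+\psi(t)$. For $0<|t|\le\frac14$ we have $\psi''(t)=t^{-4}(1-2|t|)\psi(t)\ge\psi(t)$. So $\{Q\le1\}$ is the unit ball of a smooth, strictly convex norm on $E=\mathbb R^2$. By compactness, $E$ is uniformly smooth and uniformly convex. Also $\|(s,t)\|\le|s|+4|t|$ and $J(s,0)=(s,0)$.

Let $m\pm(g,h)$ be unit vectors at distance $\epsilon$, where $m=(m_1,m_2)$. By symmetry we may assume $h,m_2\ge0$. Then $\max\{|g|,h\}\ge\epsilon/10$ and
$$1-Q(m)=g^2+\frac12\int_{-h}^h(h-|v|)\,\psi''(m_2+v)\,dv\ge g^2+\frac{h^2}{16}\psi(h/2),$$
where we kept only the integral over $[h/2,h]$. Since $Q$ is Lipschitz on the unit ball, $1-Q(m)$ is at most a constant times $1-\|m\|$. Therefore
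$$\delta_E(\epsilon)\ge e^{-21/\epsilon}\quad\text{for small }\epsilon>0. \tag{5.1}$$

The map $J$ is a homeomorphism, and for $x=(s,t)\neq0$ the vector $Jx$ is a positive multiple of $(2s/\|x\|,\psi'(t/\|x\|))$. For $v>0$ we have $\psi'(v)=v^{-2}e^{4-1/v}$. Hence there is $\rho_0\in(0,\frac12)$ such that, whenever $J(s,t)=(\sigma,\tau)$ with $|\sigma-1|\le\rho_0$ and $0<\tau\le\rho_0$,
$$\tfrac12\le s\le\tfrac32,\qquad0<t\le1,\qquad\tau\le e^{-1/(2t)}. \tag{5.2}$$

*The map.* Let $f(s,t)=3\max\{-t,0\}$ and $A(s,t)=(-t,s)+\partial f(s,t)$. Adding a skew linear map does not change the pairing in (1.1), so $A$ is maximal monotone. It is bounded, and
$$A(s,t)=\{(-t,s)\}\ \text{ for }t>0,\qquad A(s,0)=\{0\}\times[s-3,s].$$
Take $u=x_1=(1,0)$, which is a zero of $A$.

*The parameters.* Put $\beta=22/\gamma_0$, $\rho=\min\{\rho_0,1/(16\beta)\}$ and $\ell_n=e^{-\beta/\theta_n}$. Here $\{\theta_n\}$ lists, in decreasing order, the points that divide each interval $[2^{-k-1},2^{-k}]$, $k\ge k_0$, into $N_k$ equal parts. We shall always choose $\lambda_n\in[\ell_n/2,4\ell_n]$.

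For large $k_0$ we have $\ell_n\le\rho/2$, and (5.1) gives
$$4M_0^*\ell_n\le e^{-21/(\gamma_0\theta_n)}\le\delta_E(\gamma_0\theta_n)\le\gamma_0\theta_n.$$
This implies (ii). On the $k$th interval, $\ell_n\theta_n$ has a positive lower bound independent of $N_k$, while the decrements of $\theta_n$ are $2^{-k-1}/N_k$. So sufficiently large $N_k$ ensure (i), (iii), (iv) and $\ell_n\le2\ell_{n+1}$. Condition (a) is clear.

*The sequence.* Suppose that $x_n=(1+d,0)$ with $0\le d\le1$. We describe two moves.

1. Take $\lambda_n=\ell_n$ and $\mu_n=(0,0)$. This replaces $d$ by $(1-\ell_n\theta_n)d$.

2. If $d\le\rho$, take $\lambda_n=\ell_n$ and $\mu_n=(0,-1)$. Then $Jx_{n+1}=(1+d',\ell_n)$ with $d'=(1-\ell_n\theta_n)d$. By (5.2), $x_{n+1}=(s,t)$ satisfies $t\ge\theta_n/(2\beta)\ge8\rho\theta_n$, and so $\mu_{n+1}=(-t,s)$. Take
$$\lambda_{n+1}=\frac{\ell_n}{s+\theta_{n+1}\ell_n}\in[\ell_n/2,2\ell_n]\subset[\ell_{n+1}/2,4\ell_{n+1}].$$
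The second coordinate of $Jx_{n+2}$ then vanishes. Thus $x_{n+2}=(1+d'',0)$, where
$$d''=(1-\lambda_{n+1}\theta_{n+1})d'+\lambda_{n+1}t\ge d-3\rho\ell_n\theta_n+4\rho\ell_n\theta_n=d+\rho\ell_n\theta_n$$
and $d''\le\rho+2\ell_n\le1$.

The sequence $\{\ell_n\theta_n\}$ is decreasing and has infinite sum. Hence finitely many repetitions of the second move bring $d$ above $\rho$, and finitely many repetitions of the first bring it below $\rho/2$. Alternating between the two produces a divergent sequence (4.1).

## 6 Conclusion

The theorem of Chidume and Idu, with the three indispensable conditions (a)–(c) made explicit, follows from inequality (3.2). Taken at a zero of $A$, this inequality bounds the iterates. Multiplied by $\theta_n$, it shows that a weak cluster point of the averages $v_n$ is a zero. Combined with the convexity of $\phi(\cdot,u)$, it shows that the iterates converge in norm to that point. The argument works in every smooth and uniformly convex space, and it replaces (iii) and (iv) by the requirement that $\{\theta_n\}$ be nonincreasing.
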